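# Safe and Near-Optimal Control below the Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns its dynamics during operation must stay safe while finding out which policies are safe. Prajapat, Köhler, Zeilinger and Krause (2025) solve this problem without resets, but only for tolerances $\epsilon$ above a multiple of the noise bound. We remove this floor whenever the noise can come close to every point of the disturbance set, and show that this condition is in general necessary for i.i.d. noise. Our algorithm never violates a constraint and, for every $\epsilon>0$, certifies in finite time all connected policies that are safe with margin $\epsilon$. We also determine the cost. With horizon $H$, smooth policies and a noise density bounded from below, Matérn-$\nu$ dynamics take $\tilde O(\epsilon^{-1-(Hn_x+n_u)/\nu})$ rounds. When $(H-1)n_u\ge n_x$, this is minimax optimal up to one logarithm among almost surely safe learners that act through the policy class, and no learner can lower the exponent by more than $1/\nu$. For the squared exponential kernel the rate is $\tilde\Theta(1/\epsilon)$. The upper bounds extend to reward maximization.

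## 1 Introduction

A robot that learns on the job cannot be restarted after a mistake. It has to respect its constraints along a single trajectory, under disturbances and with an imperfect model. Good performance usually means operating close to those constraints. A robust controller already reserves room for the disturbances, so any further margin is the price of not knowing the dynamics. We ask whether this price can be driven to zero, and how quickly.

**Related work.** Expansion of a pessimistic safe set was developed for Bayesian optimization (Sui et al., 2015) and later for episodic reinforcement learning with constraints in expectation (As et al., 2025; Wendl et al., 2026; Vignola et al., 2026). The closest work is that of Prajapat et al. (2025), which handles hard constraints and unknown nonlinear dynamics without resets. Their Theorem 1 certifies the connected $\epsilon$-safe policies with high probability. It requires $\epsilon\ge C\tilde\eta$, where $\tilde\eta$ is the noise bound and $C$ can be exponential in the horizon. On a fixed noisy system, the guarantee therefore stops improving with data. Set-membership estimators converge at fixed noise (Bai et al., 1998; Li et al., 2024; Musavi et al., 2024), but those analyses concern parametric models under persistent excitation. Appendix A gives a fuller comparison.

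**Contributions.** We strengthen the exploration theorem of Prajapat et al. (2025) as follows.

- We replace the noise floor by an explicit dependence on how well the noise covers the disturbance set. Full support makes every tolerance attainable.
- We guarantee safety for every noise realization. On compact constraint sets, we need neither zero-mean noise, Lipschitz confidence widths, nor a growth condition on the information gain.
- We derive explicit rates for exploration and reward maximization.
- We prove lower bounds that match the exploration rates in the sense stated above. For Matérn kernels, the horizon necessarily enters the exponent of $1/\epsilon$.

*Notation:* Norms, Lipschitz constants and the closed balls $\mathcal B_s$ refer to the maximum norm. We write $\ominus$ for the Pontryagin difference, $\mathbf 1$ for the all-ones vector and $e_1$ for the first unit vector. Asymptotic notation refers to $\epsilon\to0$, and a tilde hides logarithms. All selections are assumed measurable.

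## 2 Problem setup

The system is
$$x(k+1)=f^\star(z(k))+\eta(k),\qquad z(k)=(x(k),u(k))\in\mathbb R^{n_x}\times\mathbb R^{n_u},$$
with $f^\star$ unknown and $\eta(k)\in\mathcal W=\mathcal B_{\tilde\eta}$ for a known $\tilde\eta>0$. Safety means that $z(k)\in\mathcal Z=\mathcal X\times\mathcal U$ for all $k$, where $\mathcal X$ and $\mathcal U$ are known and compact.

Time is divided into rounds of $H\ge2$ steps. Round $n$ starts at $x^n=x(nH)$, where the previous round ended. We set
$$d=n_x+n_u,\qquad D=(H-1)n_x.$$

The policy class $\Pi$ consists of tuples $\pi=(\pi_0,\dots,\pi_{H-1})$ of maps $\mathbb R^{n_x}\to\mathbb R^{n_u}$, with distance $\operatorname{dist}(\pi,\pi')=\max_h\sup_{\mathcal X}\|\pi_h-\pi'_h\|$. The recursion $x_0=x$, $z_h=(x_h,\pi_h(x_h))$, $x_{h+1}=f(z_h)+\eta_h$ defines the trajectory
$$\mathbf z(x,\pi,f,\eta)=(z_0,\dots,z_{H-1},x_H).$$

**Objective.** While remaining safe, the agent should certify the safe policies up to a tolerance $\epsilon$ (Section 3) and execute near-optimal ones (Section 4).

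### 2.1 Dynamics and noise model

**Assumption 1 (Regularity).** A set $\mathcal F_0\ni f^\star$ is known. Each $f\in\mathcal F_0$ is $L_f$-Lipschitz, and its component $f_i$ has norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of a kernel with $\mathsf k^i(z,z)\le1$. All maps $\pi_h$ are $L_\pi$-Lipschitz.

Let $L$ be a common Lipschitz constant of the closed loops $x\mapsto f(x,\pi_h(x))$, and put $\Lambda=\max\{1,L_\pi\}\sum_{j<H}L^j$. The agent keeps the models that the data have not refuted:
$$\mathcal F_n=\{f\in\mathcal F_0:\ x(k+1)-f(z(k))\in\mathcal W\ \text{ for all }k<nH\}.\tag{1}$$
These sets decrease and always contain $f^\star$.

The noise may depend on the past. Let $q$ and $b$ be deterministic functions such that its conditional law, given any history up to $z(k)$, satisfies
$$\Pr(\|\eta(k)-\omega\|\le s)\ge q(s),\qquad \Pr(\pm\eta_i(k)\ge\tilde\eta-s)\ge b(s)\tag{2}$$
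for all $\omega\in\mathcal W$, all coordinates $i$ and both signs. The agent need not know them. One can always take $b\ge q$, and $q(s)=b(s)=1$ for $s\ge2\tilde\eta$.

The noise has *order* $\alpha\ge1$ if, for some $\kappa>0$, we have $q(s)\ge\kappa s^{\alpha n_x}$ and $b(s)\ge\kappa s^\alpha$ for $0<s\le\tilde\eta$. A conditional density bounded from below on $\mathcal W$ gives $\alpha=1$. This covers uniform and truncated Gaussian noise.

## 3 Safe dynamics exploration at any tolerance

**Main idea.** The floor arises when an informative trajectory is planned without noise and the noise is then counted as tracking error. We extend optimism to the noise sequence. A policy is worth executing if two unrefuted models disagree about it under *some* disturbance. With a probability that we can bound, the realized disturbance exposes this disagreement and eliminates a fixed fraction of the local models.

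### 3.1 Maximum safe dynamics learning in policy space

Let $\mathbb X_n\subseteq\mathcal X$ be the safe set to which round $n$ must return, and let $\mathcal A_n=\mathcal Z^H\times\mathbb X_n$. A policy is *$\epsilon$-safe for $f$ from $x$* if $\mathbf z(x,\pi,f,\eta)\in\mathcal A_n\ominus\mathcal B_\epsilon$ for all $\eta\in\mathcal W^H$. Following Prajapat et al. (2025), define the true, pessimistic and optimistic sets
$$\begin{aligned}
\Pi_n^{\star,\epsilon}(x)&=\{\pi\in\Pi:\ \pi\text{ is $\epsilon$-safe for }f^\star\text{ from }x\},\\
\Pi_n^{\mathrm p}(x)&=\{\pi\in\Pi:\ \pi\text{ is $0$-safe for every }f\in\mathcal F_n\text{ from }x\},\\
\Pi_n^{\mathrm o,\epsilon}(x)&=\{\pi\in\Pi:\ \pi\text{ is $\epsilon$-safe for some }f\in\mathcal F_n\text{ from }x\}.
\end{aligned}$$
The connected set $\Pi^{\star,\epsilon}_{c,n}(x)$ consists of the policies joined to $\Pi_n^{\mathrm p}(x)$ by a continuous path inside $\Pi_n^{\star,\epsilon}(x)$. The set $\Pi^{\mathrm o,\epsilon}_{c,n}(x)$ is defined likewise and contains it.

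> **Objective 1 (Maximum safe dynamics exploration).** In all but $n^\star$ rounds,
> $$\Pi^{\star,\epsilon}_{c,n}(x^n)\subseteq\Pi_n^{\mathrm p}(x^n).\tag{3}$$

**Remark 1.** Inclusion (3) is what Prajapat et al. (2025, Lemma 4) obtain at termination. They derive their Objective 1 from it by prefixing a manoeuvre that steers to another point of the safe set (their Lemma 5). That step remains available by letting $\Pi$ contain such concatenations. It spends a margin proportional to $\tilde\eta$ even when $f^\star$ is known, because noise prevents exact steering. To isolate the cost of learning, we measure the margin of the whole policy from the state that the agent occupies.

### 3.2 Exploration process

Define the width of a policy by
$$w_n(x,\pi)=\sup\{\|\mathbf z(x,\pi,f,\eta)-\mathbf z(x,\pi,f',\eta)\|:\ f,f'\in\mathcal F_n,\ \eta\in\mathcal W^H\}.$$
Both trajectories receive the same noise, so the width measures model uncertainty alone. The sampling rule is
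$$\text{find }\pi\in\Pi_n^{\mathrm p}(x^n)\text{ such that }w_n(x^n,\pi)>\epsilon/2.\tag{4}$$

**Algorithm 1 (Safe exploration).** For $n=0,1,\dots$:

1. If (4) is feasible, execute any solution. We call this an *exploring* round.
2. Otherwise, report $\Pi_n^{\mathrm p}(x^n)$ and execute any of its members.
3. Update the model set by (1).

An agent that needs only one certificate can end exploration at the first report.

### 3.3 Theoretical guarantees

**Assumption 2 (Safe set).** The sets $\mathbb X_0\subseteq\mathbb X_1\subseteq\cdots$ are known at the start of their rounds, $x(0)\in\mathbb X_0$, and $\Pi_n^{\mathrm p}(x)\ne\emptyset$ for every $x\in\mathbb X_n$.

This holds if $\Pi$ contains a terminal policy that keeps $\mathbb X_n$ robustly invariant within the constraints for all $f\in\mathcal F_n$. The next definition is used only in the analysis. Let $\tau=\epsilon/(8\Lambda)$ and $\mathcal G=\{f_i-f_i^\star:f\in\mathcal F_0,\ i\le n_x\}$.

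**Definition 1.** A triple $(M,m,\rho)$ is a *resolution* if the following hold with $\zeta=\tau/(9m)$.

- **(R1)** $\mathcal Z$ can be partitioned into $M$ Borel cells. Each cell carries a linear space of bounded Borel functions, of dimension at most $m$, that approximates every $g\in\mathcal G$ uniformly on the cell to within $\zeta$.
- **(R2)** For any $g\in\mathcal G$, $x\in\mathcal X$, $\pi\in\Pi$ and $h<H$, consider $G(\eta)=g(z_h(x,\pi,f^\star,\eta))$ on $\mathcal W^h$. If $\max|G|\ge2\tau$, then $|G|\ge\tau$ on $\mathcal W^h\cap(\eta^\circ+\mathcal B_\rho)$ for some $\eta^\circ\in\mathcal W^h$.

A resolution always exists under Assumption 1 (Lemma 5).

**Theorem 1 (Maximum safe dynamics exploration).** *Let Assumptions 1 and 2 hold, let $\epsilon>0$, and let $(M,m,\rho)$ be a resolution with $q(\rho)b(\zeta)>0$. Set*
$$n^\star=\frac{8n_xMm\log(1+2B/\zeta)+2\log(1/\delta)}{q(\rho)^{H-1}\,b(\zeta)}.\tag{5}$$
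*Then Algorithm 1 has the following properties.*

- *For every noise realization, $z(k)\in\mathcal Z$ at all times.*
- *For every noise realization, (3) holds in each round that is not exploring.*
- *With probability at least $1-\delta$, at most $n^\star$ rounds are exploring, so Objective 1 holds.*

**Corollary 1 (Attainable tolerances).** *Let Assumptions 1 and 2 hold, and put $C_0=8\Lambda\max\{9,2L_f\Lambda\}$.*

1. *If $\epsilon\ge2C_0\tilde\eta$, there are $O(\epsilon^{-d}\log(1/\epsilon))$ exploring rounds for every noise sequence.*
2. *If the noise is i.i.d. and its support is at Hausdorff distance $s_0$ from $\mathcal W$, then $n^\star$ is finite for all $\epsilon>C_0s_0$. With full support, it is finite for every $\epsilon>0$.*

The first part recovers a floor of the earlier form, with a different constant and without any stochastic assumption. The second shows that the floor depends on the slack in the noise bound rather than on the size of the noise.

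For sharper rates, call a family of maps *$\nu$-smooth* if its derivatives of orders $1,\dots,\lfloor\nu\rfloor$ are uniformly bounded and those of top order are uniformly $(\nu-\lfloor\nu\rfloor)$-Hölder. Call it *analytic* if its members extend holomorphically to a common strip $\{\|\operatorname{Im}x\|<a\}$ with uniformly bounded first derivatives. Open-loop policies and affine policies with bounded gains have both properties.

**Corollary 2 (Rates).** *Let Assumptions 1 and 2 hold and let the noise have order $\alpha$. Then $n^\star=O\big(\mathsf R(\epsilon)\log\frac1{\epsilon\delta}\big)$, with $\mathsf R$ as follows.*

| Kernel | Policies | $\mathsf R(\epsilon)$ | $\mathsf R(\epsilon)$ for $\alpha=1$ |
|---|---|---|---|
| any | Lipschitz | $\epsilon^{-\alpha-\alpha D-d}$ | $\epsilon^{-1-(Hn_x+n_u)}$ |
| Matérn, non-integer $\nu>1$ | $\nu$-smooth | $\epsilon^{-\alpha-(\alpha D+d)/\nu}$ | $\epsilon^{-1-(Hn_x+n_u)/\nu}$ |
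| squared exponential | analytic | $\epsilon^{-\alpha}(\log\frac1\epsilon)^{2\alpha D+(\alpha+1)d}$ | $\epsilon^{-1}(\log\frac1\epsilon)^{2(Hn_x+n_u)}$ |

*The constants depend on $\Pi$, $\mathcal F_0$ and $\mathcal Z$ only through the stated regularity bounds and the diameter of $\mathcal Z$.*

**Proof sketch.** When (4) is infeasible, a certified policy with optimistic margin $\epsilon$ has pessimistic margin $\epsilon/2$. Certification then propagates along paths of policies. To count exploring rounds, we attach a convex body of local models to each cell. With probability at least $q(\rho)^{H-1}$, an exploring round visits a point where an unrefuted model errs by $\tau$. With probability at least $b(\zeta)$, the next disturbance is extreme enough to cut a quarter off the body. A volume bound limits the number of cuts. Smoothness enlarges $\rho$ through Markov's polynomial inequality. The proofs are in Appendix B.

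## 4 Reward maximization

Let $r$ be a known $L_r$-Lipschitz reward, with $L_r>0$, and let $J(x,f;\pi)=\mathbb E\sum_{h<H}r(z_h)$. The expectation is over i.i.d. noise with a law known to the planner, so that $J$ can be evaluated for a given model.

> **Objective 2 (Safe reward maximization).** In all but $n^\star$ rounds, the executed policy $\pi$ satisfies
> $$J(x^n,f^\star;\pi)\ge\sup_{\pi'\in\Pi^{\star,\epsilon}_{c,n}(x^n)}J(x^n,f^\star;\pi')-HL_r\epsilon.\tag{6}$$

As in SageDynX (Prajapat et al., 2025), the agent explores only when a comparison of pessimistic and optimistic values is inconclusive.

**Algorithm 2 (Safe reward maximization).** For $n=0,1,\dots$:

1. Compute $\bar J_n=\sup\{J(x^n,f;\pi):f\in\mathcal F_n,\ \pi\in\Pi^{\mathrm o,\epsilon}_{c,n}(x^n)\}$.
2. If some $\pi\in\Pi_n^{\mathrm p}(x^n)$ has $\inf_{f\in\mathcal F_n}J(x^n,f;\pi)\ge\bar J_n-HL_r\epsilon$, execute it.
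3. Otherwise, execute any solution of (4).
4. Update the model set by (1).

### 4.1 Theoretical guarantees

**Theorem 2 (Safe reward maximization).** *Under the conditions of Theorem 1, Problem (4) is feasible whenever step 3 is reached, and Algorithm 2 is safe for every noise realization. With probability at least $1-\delta$, it achieves Objective 2 with $n^\star$ from (5).*

Both corollaries apply. With full-support noise, the margin and the reward gap can therefore be made arbitrarily small on a fixed system.

**Proof sketch.** If (4) is infeasible, every connected optimistic policy is certified and its value is known accurately, so step 2 succeeds. All remaining rounds execute solutions of (4). See Appendix C.

## 5 Lower bounds on sample complexity

We fix the safe set and normalize $\tilde\eta=1$. Let $P_\alpha$ have independent coordinates with density $\frac\alpha2(1-|t|)^{\alpha-1}$ on $[-1,1]$. This law has mean zero and order $\alpha$, and $P_1$ is uniform.

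A *learner* knows everything except which $f^\star\in\mathcal F_0$ is in force, and applies inputs in $\mathcal U$ by any randomized causal rule. It *solves an instance in $N$ rounds* if, for each $f^\star\in\mathcal F_0$, with probability at least $3/4$ it stops after $n\le N$ rounds and outputs a set $\hat\Pi$ with
$$\Pi^{\star,\epsilon}_{c,0}(x^n)\subseteq\hat\Pi\subseteq\Pi_0^{\star,0}(x^n).$$
It is *strictly safe* if it executes one policy of $\Pi$ per round and, for each $f^\star\in\mathcal F_0$, almost surely respects the constraints and outputs only $0$-safe policies. Algorithm 1 is strictly safe and solves an instance in $n^\star$ rounds, taking $\delta=1/4$.

**Theorem 3 (Sample complexity lower bounds).** *For all small $\epsilon$ there are instances with the properties below. They have box constraints, open-loop policies and i.i.d. noise, and satisfy Assumptions 1 and 2 with constants independent of $\epsilon$. Parts 1, 2 and 4 use a Matérn kernel with $\nu>1$, and parts 1 and 2 assume $(H-1)n_u\ge n_x$.*

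1. *Under $P_\alpha$, every strictly safe learner needs*
$$N=\Omega\big(\epsilon^{-\alpha-(\alpha D+d)/\nu}\big).$$
*It needs as many rounds to execute a policy satisfying (6) with probability $3/4$.*
2. *Under $P_1$, every learner, safe or not, needs*
$$N=\Omega\big(\epsilon^{-1-(Hn_x+n_u-1)/\nu}\big).$$
3. *For the squared exponential kernel, strictly safe learners need $N=\Omega(\epsilon^{-\alpha})$ under $P_\alpha$, and all learners need $N=\Omega(1/\epsilon)$ under $P_1$.*
4. *For any fixed noise law whose support is a proper subset of $\mathcal W$, no learner solves the instance in any number of rounds.*

Parts 1 and 3 match Corollary 2 up to logarithms. Part 4 is the converse of the full-support statement in Corollary 1. The $\epsilon^{-2}$ lower bound of Prajapat et al. (2025) is consistent with our $\tilde O(1/\epsilon)$ rate, since its noise is truncated at a level that grows with the sample size.

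**Proof sketch.** We build a system that accumulates noise for $H-1$ steps and hide a bump of height $2\epsilon$ and radius $\epsilon^{1/\nu}$ at a corner of its reachable set. Visiting the bump requires $D$ noise coordinates to be nearly extreme, and refuting it requires one more. For part 1, the bumps line a long path of policies that a safe learner must follow in order. For part 2, they cover a boundary that no input can cross. Appendix D has the details.

## 6 Conclusion

Safe exploration without resets can reach any tolerance at a fixed noise level, provided that the noise fills the disturbance set. The horizon enters the polynomial exponent of the cost for Matérn dynamics, and only the logarithmic factors and constants for squared exponential dynamics.

Three limitations remain. a) The sharp rates need smooth policies, and for learners that are not strictly safe our Matérn bounds at $\alpha=1$ differ by $1/\nu$ in the exponent. b) We bound the number of rounds and do not address the computational cost of (4). c) Our agent returns to the safe set in every round, whereas SageDynX can replan earlier, and performance is measured round by round.

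## Appendix A. Extended related works

| | Prajapat et al. (2025) | This paper |
|---|---|---|
| Tolerance under full-support noise | $\epsilon\ge C\tilde\eta$ | every $\epsilon>0$ |
| Safety | probability $1-\delta$ | every realization |
| Condition on information gain | required | none |
| Matérn upper and lower bounds | polynomial gap | one logarithm, for strictly safe learners |

**Safe exploration and predictive control.** The policy sets, the propagation of certificates along paths and the comparison of values are due to Prajapat et al. (2025). Boca de Giuli et al. (2026) adapt that approach to Bayesian recurrent network models. Soloperto et al. (2023) give asymptotic learning guarantees in model predictive control.

**Set membership.** The model set (1) is classical (Milanese and Novara, 2004). Conditions like the one on $b$ in (2), and the fast convergence they allow, appear in Bai et al. (1998), Lu et al. (2021) and Li et al. (2024). Nonparametric counterparts are given by Meister and Reiß (2013) and Huang et al. (2023). Here the sampling locations are constrained by the estimate itself, and no persistent excitation is available.

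**Proof techniques.** Our count combines the volume argument of cutting-plane methods (cf. Grünbaum, 1960) with the counting of surprises behind the eluder dimension (Russo and Van Roy, 2013). Partitions and local polynomial models are used for bandits by Janz et al. (2020) and Liu et al. (2021). The bump functions follow Scarlett et al. (2017). Liu et al. (2026) prove lower bounds for estimating reachable sets, in which the horizon affects the constant and leaves the accuracy exponent unchanged.

## Appendix B. Proofs for safe dynamics exploration

We begin with the sensitivity of trajectories.

**Lemma 1.** *Fix $x$, $\pi\in\Pi$ and $f\in\mathcal F_0$, and write $z_h^\star=z_h(x,\pi,f^\star,\eta)$.*

1. *The map $\eta\mapsto\mathbf z(x,\pi,f,\eta)$ is $\Lambda$-Lipschitz on $\mathbb R^{Hn_x}$.*
2. *$\|\mathbf z(x,\pi,f,\eta)-\mathbf z(x,\pi,f^\star,\eta)\|\le\Lambda\max_{h<H}\|(f-f^\star)(z_h^\star)\|$.*
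3. *If the states of $\mathbf z(x,\pi,f,\eta)$ lie in $\mathcal X$, replacing $\pi$ by $\pi'\in\Pi$ moves this trajectory by at most $(1+\Lambda L_f)\operatorname{dist}(\pi,\pi')$.*

*Proof.* Part 1 follows by iterating $\|x_{h+1}-x'_{h+1}\|\le L\|x_h-x'_h\|+\|\eta_h-\eta'_h\|$ and using the Lipschitz bound on $\pi_h$. For part 2, the true trajectory is the trajectory of $f$ with noise $\eta_h+(f^\star-f)(z_h^\star)$. For part 3, the states under $\pi$ are the states under $\pi'$ with noise $\eta_h+f(x_h,\pi_h(x_h))-f(x_h,\pi'_h(x_h))$. At these states the two inputs differ by at most $\operatorname{dist}(\pi,\pi')$. ∎

The next lemma shows that infeasibility of the sampling rule certifies the connected set.

**Lemma 2.** *If (4) is infeasible, then $\Pi^{\mathrm o,\epsilon}_{c,n}(x^n)\subseteq\Pi_n^{\mathrm p}(x^n)$.*

*Proof.* Let $\pi\in\Pi_n^{\mathrm p}(x^n)\cap\Pi_n^{\mathrm o,\epsilon}(x^n)$. It is $\epsilon$-safe for one model and has width at most $\epsilon/2$, so it is $\epsilon/2$-safe for every $f\in\mathcal F_n$. By Lemma 1(3), every policy within distance $s=\epsilon/(2+2\Lambda L_f)$ of $\pi$ lies in $\Pi_n^{\mathrm p}(x^n)$.

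Now take a path in $\Pi_n^{\mathrm o,\epsilon}(x^n)$ that starts in $\Pi_n^{\mathrm p}(x^n)$. By uniform continuity it can be traversed in finitely many steps of size at most $s$. Induction over these steps proves the claim. ∎

We also need an elementary fact about convex bodies.

**Lemma 3.** *Let $K$ be a convex body in a space of dimension at most $m$, and let $\chi$ be a linear functional whose range on $K$ has length $W\ge8m\zeta$. Then one of the sets $K\cap\{\chi>2\zeta\}$ and $K\cap\{\chi<-2\zeta\}$ has at least a quarter of the volume of $K$.*

*Proof.* Let $\varphi$ be the density of $\chi$ under the uniform law on $K$. The body contains the two cones over the section $\{\chi=t\}$ with apexes at a maximizer and a minimizer of $\chi$. Their total relative volume is at least $\varphi(t)W/m$, so $\varphi\le m/W$. The slab $\{|\chi|\le2\zeta\}$ thus has relative volume at most $4\zeta m/W\le1/2$. ∎

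The following proposition is the main step.

**Proposition 1.** *Under the conditions of Theorem 1, suppose an agent executes a member of $\Pi_n^{\mathrm p}(x^n)$ in every round. With probability at least $1-\delta$, it executes a solution of (4) in at most $n^\star$ rounds.*

*Proof.* **Potential.** All visited points lie in $\mathcal Z$, since $f^\star\in\mathcal F_n$. For a cell $\mathcal C$ with space $V$ and a coordinate $i$, let $K_n(\mathcal C,i)$ be the set of $\phi\in V$ such that
$$\sup_{\mathcal C}|\phi|\le2B+\zeta,\qquad|\phi(z(k))-\eta_i(k)|\le\tilde\eta+\zeta\quad\text{for all }k<nH\text{ with }z(k)\in\mathcal C.$$
These convex bodies decrease with $n$ and always contain the ball $\{\sup_{\mathcal C}|\phi|\le\zeta\}$. Their volume therefore stays above $(1+2B/\zeta)^{-m}$ times its initial value.

Call a round a *cut* if some body loses at least a quarter of its volume. There are $n_xM$ bodies and $1/\log(4/3)<4$, so the number of cuts is at most
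$$N_{\rm cut}=4n_xMm\log(1+2B/\zeta).$$

For $f\in\mathcal F_n$ and $g=f_i-f_i^\star$, we have $|g|\le2B$ by Assumption 1, and $|g(z(k))-\eta_i(k)|\le\tilde\eta$ for $k<nH$ by (1). Hence the approximant of $g$ given by (R1) lies in $K_n(\mathcal C,i)$.

**Probability of a cut.** Condition on the history at the start of a round in which the chosen policy solves (4). By the triangle inequality, some $f\in\mathcal F_n$ and $\eta\in\mathcal W^H$ give a trajectory more than $\epsilon/4$ away from the true one. By Lemma 1(2), there are $h\le H-1$ and $i$ such that $g=f_i-f_i^\star$ satisfies $|g(z_h^\star)|\ge\epsilon/(4\Lambda)=2\tau$.

Take $\eta^\circ$ from (R2). Applying (2) successively, the first $h$ disturbances of the round are within $\rho$ of $\eta^\circ$ with probability at least $q(\rho)^{H-1}$. On this event, the point $z=z(k)$ at time $k=nH+h$ has $|g(z)|\ge\tau$.

Condition further on the history up to $z$, and let $\mathcal C$ be its cell. The body $K_n(\mathcal C,i)$ contains $0$ and the approximant of $g$. The range of $\phi\mapsto\phi(z)$ on it therefore has length at least $\tau-\zeta\ge8m\zeta$. Lemma 3 selects a side, and this choice does not depend on $\eta(k)$.

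Suppose the side is $\{\phi(z)>2\zeta\}$; the other case is symmetric. With probability at least $b(\zeta)$ we have $\eta_i(k)\le-\tilde\eta+\zeta$. Every $\phi\in K_{n+1}(\mathcal C,i)$ then satisfies
$$\phi(z)\le\eta_i(k)+\tilde\eta+\zeta\le2\zeta.$$
So the round is a cut with conditional probability at least $p=q(\rho)^{H-1}b(\zeta)$.

**Counting.** Let $E_n$ indicate that round $n$ executes a solution of (4), and let $Y_n$ indicate a cut. Given the history and the chosen policy,
$$\mathbb E\,e^{-Y_n}\le1-(1-e^{-1})pE_n\le e^{-pE_n/2}.$$
Thus $\exp\sum_{j<n}(pE_j/2-Y_j)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$. On that event, $\sum_nE_n\le2(N_{\rm cut}+\log(1/\delta))/p=n^\star$. ∎

**Proof of Theorem 1.** If $x^n\in\mathbb X_n$, Assumption 2 lets the algorithm choose a member of $\Pi_n^{\mathrm p}(x^n)$. Since $f^\star\in\mathcal F_n$, the round is safe and ends in $\mathbb X_n\subseteq\mathbb X_{n+1}$. Induction gives the first claim. Lemma 2 gives the second and Proposition 1 the third. ∎

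It remains to construct resolutions. We use Markov's inequality: a polynomial of degree at most $\ell$ that is bounded by $S$ on an interval of length $\lambda$ has derivative bounded there by $2\ell^2S/\lambda$ (Borwein and Erdélyi, 1995).

**Lemma 4.** *Let $h<H$, $0<\lambda\le2\tilde\eta$ and $\ell\ge1$. Let $G$ be continuous on $\mathcal W^h$ with $S=\max|G|\ge2\tau$. Suppose that on every axis-parallel segment of length $\lambda$ in $\mathcal W^h$, $G$ is within $\tau/(4D)$ of a polynomial of degree at most $\ell$. Then $|G|\ge\tau$ within distance $\rho=\lambda/(16D\ell^2)$ of a maximizer of $|G|$.*

*Proof.* The approximation error is at most $S/(8D)$, so each polynomial is bounded by $2S$. Two points of $\mathcal W^h$ that differ in only one coordinate, by at most $\rho$, lie on a common segment of the stated kind. Their values of $G$ differ by at most
$$\frac S{4D}+\frac{4\ell^2S\rho}\lambda=\frac S{2D}.$$
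Changing the at most $D$ coordinates one at a time loses at most $S/2$. ∎

**Lemma 5.** *The three settings of Corollary 2 admit the following resolutions.*

1. *Any kernel: $M=O(\tau^{-d})$, $m=1$, $\rho=\tau/(2L_f\Lambda)$.*
2. *Matérn: $M=O(\tau^{-d/\nu})$, $m=O(1)$, $\rho=\Omega(\tau^{1/\nu})$.*
3. *Squared exponential: $M=O(1)$, $m=O(\log^d(1/\tau))$, $\rho=\Omega(\log^{-2}(1/\tau))$.*

*Proof.* Below, $C$ denotes constants independent of $\tau$, $g$, $x$ and $\pi$.

*Part 1.* Each $g$ is $2L_f$-Lipschitz. Constants on cubes of radius $\zeta/(2L_f)$ give (R1), and Lemma 1(1) gives (R2).

*Part 2.* The Matérn RKHS equals the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$ with an equivalent norm (Wendland, 2005). For non-integer $\nu$ this space embeds continuously in the Hölder space $C^\nu(\mathbb R^d)$ (Triebel, 1983). So $\mathcal F_0$ and $\mathcal G$ are $\nu$-smooth. Taylor polynomials of degree $\ell=\lfloor\nu\rfloor$ have error at most $Cs^\nu$ on cubes of radius $s$, which gives (R1).

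The $\nu$-smooth families are closed under sums and composition. This follows from the chain rule, because the inner maps are Lipschitz and products of bounded Hölder functions are Hölder. The functions $G$ in (R2) are therefore $\nu$-smooth. Lemma 4 applies with $\lambda=\min\{2\tilde\eta,(\tau/(4DC))^{1/\nu}\}$.

*Part 3.* For $\mathsf k(z,z')=\exp(-\|z-z'\|_2^2/(2l^2))$, each RKHS function has the form $g(z)=\int\hat g(\omega)e^{\mathrm i\omega^\top z}\,d\mu(\omega)$, where $\mu=\mathcal N(0,l^{-2}I)$ and $\|\hat g\|_{L^2(\mu)}=\|g\|_{\mathsf k}$. By Cauchy–Schwarz it extends to an entire function with
$$|g(z)|\le\|g\|_{\mathsf k}\exp(\|\operatorname{Im}z\|_2^2/l^2).$$
For $z$ in a cube of radius $1$ with centre $c$, the function $t\mapsto g(c+t(z-c))$ is bounded by $C$ on $|t|\le2$. By Cauchy's estimates, the Taylor polynomial of degree $\ell$ has error at most $C2^{-\ell}$ on the cube. Take $m=(\ell+1)^d$ and $\ell=O(\log(1/\tau))$ with $C2^{-\ell}\le\tau/(9m)$. This gives (R1).

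Cauchy's estimates also show that $\mathcal F_0$ and $\mathcal G$ are analytic families. A member $F$ of an analytic family satisfies $\|\operatorname{Im}F(x+\mathrm iy)\|\le C\|y\|$, so such families are closed under composition after narrowing the strip. Each $G$ is thus holomorphic and bounded by $C$ on a fixed strip of half-width $a$. On segments of length $\lambda=\min\{2\tilde\eta,a/2\}$, its Taylor error is at most $C2^{-\ell}$. Lemma 4 applies with $\ell=O(\log(1/\tau))$. ∎

**Proof of Corollary 1.** The resolution of Lemma 5(1) has $\min\{\rho,\zeta\}=\epsilon/C_0$. If this is at least $2\tilde\eta$, both noise events in the proof of Proposition 1 hold for every noise sequence. Every exploring round is then a cut, which proves the first part.

For the second part, a ball of radius $s>s_0$ centred in $\mathcal W$ contains a ball of radius $s-s_0$ centred in the support. By compactness of the support, the probabilities of these balls are bounded away from zero. So we may take $b(s)=q(s)>0$ for all $s>s_0$. ∎

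**Proof of Corollary 2.** For noise of order $\alpha$, (5) gives
$$n^\star=O\Big(\rho^{-\alpha D}(m/\tau)^\alpha\,Mm\log\tfrac m{\tau\delta}\Big).$$
Substitute the resolutions of Lemma 5. ∎

## Appendix C. Proof for reward maximization

**Proof of Theorem 2.** Suppose that (4) is infeasible. We show that step 2 succeeds. If $\Pi^{\mathrm o,\epsilon}_{c,n}(x^n)$ is empty, then $\bar J_n=-\infty$ and any member of $\Pi_n^{\mathrm p}(x^n)$ passes. Otherwise, by Lemma 2, all its members lie in $\Pi_n^{\mathrm p}(x^n)$ and have width at most $\epsilon/2$. In particular $\bar J_n$ is finite.

Choose such a member $\pi$ and a model $f\in\mathcal F_n$ with $J(x^n,f;\pi)\ge\bar J_n-HL_r\epsilon/2$. Under a common noise sequence, replacing $f$ by another member of $\mathcal F_n$ changes each reward by at most $L_r\epsilon/2$. Hence $\pi$ passes step 2.

Step 3 is therefore always feasible, and safety follows as in Theorem 1. A policy that passes step 2 satisfies (6), since $f^\star\in\mathcal F_n$ and $\Pi^{\star,\epsilon}_{c,n}\subseteq\Pi^{\mathrm o,\epsilon}_{c,n}$. Proposition 1 bounds the number of other rounds. ∎

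## Appendix D. Proof of the lower bounds

Each instance has a reference model $f^0$ and starts at $x(0)=0$. The zero input will be safe for all models, and a learner that has stopped is taken to apply it. Write $\mathbb P_f$ for the law of the interaction under $f$, and $\mathbb P_0$ for $\mathbb P_{f^0}$.

**Lemma 6.** *Let the noise law be $P_\alpha$, let $f\in\mathcal F_0$, and let $E$ be an event determined by the learner's random seed and the first $N$ rounds.*

1. *If $\mathbb P_f(E)=0$, then $\mathbb P_0(E,\ f\in\mathcal F_N)=0$.*
2. *If $\alpha=1$, then $\mathbb P_0(E,\ f\in\mathcal F_N)\le\mathbb P_f(E)$.*

*Proof.* Given the seed, the observed states have density $\prod_k\varphi(x(k+1)-f(z(k)))$ under $f$, where $\varphi$ is the noise density. This product is positive almost everywhere on $\{f\in\mathcal F_N\}$. For $\alpha=1$ it equals $2^{-NHn_x}$ there, which is the largest value of the density under $f^0$. ∎

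**A system that accumulates noise.** Put $R=2n_x+H$, $o_h=-3Rh\,e_1$ and $S_h=o_h+\mathcal B_R$ for $0\le h<H$. The safe set is $S_0$, the box $\mathcal X$ is the convex hull of the $S_h$, and $\mathcal U=\mathcal B_2$.

Let $Q$ be either the identity or the map $Q_0c=(c_1,\dots,c_{n_x-1},-\sum_{i<n_x}c_i)$. Since $(H-1)n_u\ge n_x$, we can define $n_x\times n_u$ matrices by $[A_0\ \cdots\ A_{H-2}]=[Q\ \ 0]$. For $u\in\mathcal U$ let
$$f^0(x,u)=\begin{cases}o_1+A_0u,&x\in S_0,\\x+o_1+A_hu,&x\in S_h,\ 1\le h\le H-2,\\(R-1-\epsilon)e_1,&x\in S_{H-1}.\end{cases}$$
Gluing these pieces with fixed smooth, compactly supported cutoffs gives a function whose RKHS norm and Lipschitz constant are bounded uniformly in $\epsilon\le1$.

For any inputs in $\mathcal U$, a round that starts in $S_0$ has
$$x_h=o_h+\sum_{j<h}(A_ju_j+\eta_j)\in S_h\ominus\mathcal B_1\quad(1\le h<H),\qquad x_H\in S_0\ominus\mathcal B_\epsilon.$$
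For $\theta=(c,v)\in[-1,1]^{n_x}\times[-1,1]^{n_u}$, let $\pi_\theta$ be the open-loop policy with stacked inputs $(u_0,\dots,u_{H-2})=(c,0)$ and $u_{H-1}=v$. It is $\epsilon$-safe for $f^0$ from $S_0\ominus\mathcal B_\epsilon$. Its last state–input pair is
$$z_{H-1}=y(\theta)-(\sigma,0),\qquad y(\theta)=\big(o_{H-1}+Qc+(H-1)\mathbf 1,\ v\big),\qquad\sigma=\sum_{h\le H-2}(\mathbf 1-\eta_h)\ge0.$$

**Alternative models.** Set $\lambda=\epsilon^{1/\nu}$ and $\Delta=n_x\lambda$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\mathcal B_{1/2}$ and is supported in the interior of $\mathcal B_1$. Define
$$f^\theta(z)=f^0(z)+2\epsilon\,\psi\big((z-y(\theta))/\lambda\big)e_1.$$
By scaling, the bump has $H^{\nu+d/2}$ norm $O(\epsilon\lambda^{-\nu})=O(1)$ and Lipschitz constant $O(\epsilon/\lambda)=O(1)$. So Assumption 1 holds uniformly. We use two facts.

- **(F1)** If $\|y(\theta)-y(\theta')\|\le\lambda/4$, then under $f^{\theta'}$ the policy $\pi_\theta$, started in $S_0$, leaves $\mathcal X$ with positive probability. Indeed, $\|\sigma\|<\lambda/4$ and $\eta_{H-1,1}>1-\epsilon$ give $x_{H,1}>R$.
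- **(F2)** Under $f^0$, a round can refute $f^\theta$ only if $\|z_{H-1}-y(\theta)\|<\lambda$ and $\eta_{H-1,1}<-1+2\epsilon$.

Call a round *rare* if $\mathbf 1^\top\sigma<\Delta$ and $\eta_{H-1,1}<-1+2\epsilon$. The first condition forces $D$ independent noise coordinates to exceed $1-\Delta$. Hence a round is rare with probability at most
$$\bar p=\Delta^{\alpha D}(2\epsilon)^\alpha.$$

**Proof of Theorem 3, part 1.** Take $Q=I$ and use the coordinates $\xi=(\mathbf 1^\top c,c_2,\dots,c_{n_x},v)$. The grid $\Gamma=\Delta\mathbb Z^d\cap[0,1/n_x]^d$ has $|\Gamma|=\Theta(\lambda^{-d})$ points. Starting at the origin, snake along its edges so that every point is visited once and $\xi_1$ never decreases. Parametrize this path by its arc length $t\in[0,t_{\max}]$, where $t_{\max}=(|\Gamma|-1)\Delta$. The corresponding curve $\theta(t)$ lies in $[-1,1]^d$ and is $1$-Lipschitz. Define
$$\Pi=\{\pi_{\theta(t)}:0\le t\le t_{\max}\},\qquad\mathcal T=\tfrac\lambda4\mathbb Z\cap[3\Delta,t_{\max}],\qquad\mathcal F_0=\{f^0\}\cup\{f^{\theta(t)}:t\in\mathcal T\}.$$
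Note that $t_{\max}\in\mathcal T$.

*Claim.* Suppose $t'>t$ and a trajectory of $\pi_{\theta(t)}$ has $\|z_{H-1}-y(\theta(t'))\|<\lambda$. Then $\mathbf 1^\top\sigma<\Delta$ and $t'\le t+2\Delta$.

With primes denoting values at $t'$, the hypothesis reads $\|c'-c+\sigma\|<\lambda$ and $\|v'-v\|<\lambda$. Summing coordinates gives $\mathbf 1^\top(c'-c)+\mathbf 1^\top\sigma<\Delta$. Both terms are nonnegative, so each is below $\Delta$. The differences $c'_i-c_i$ are below $\lambda$ and have nonnegative sum, so each exceeds $-\Delta$. Therefore $\|\xi'-\xi\|<\Delta$. Grid edges without a common vertex are at distance at least $\Delta$. The two points thus lie on the same edge or on consecutive edges of the path, which proves the claim.

In particular, the zero policy $\pi_{\theta(0)}$ meets no bump, so Assumption 2 holds. Under $f^0$, the connected $\epsilon$-safe set is all of $\Pi$.

Let $T_n$ be the maximum of $3\Delta$ and all $t'\in\mathcal T$ whose model was refuted before round $n$. Under $\mathbb P_0$, a strictly safe learner almost surely plays a parameter $t\le T_n$ in round $n$. To see this, fix $t'\in\mathcal T$. By (F1), the event that $x^n\in S_0$ and $t\in(t'-\lambda/4,t']$ is null under $f^{\theta(t')}$. By Lemma 6(1), under $\mathbb P_0$ it occurs almost surely only after that model has been refuted. These finitely many intervals cover $(3\Delta,t_{\max}]$.

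By the claim and (F2), $T_n$ can therefore increase only in a rare round, and by at most $2\Delta$. Hence
$$\mathbb E_0T_N\le3\Delta+2\Delta N\bar p.\tag{7}$$

A learner that solves the instance outputs a set containing $\pi_{\theta(t_{\max})}$, at a state in $S_0$, with $\mathbb P_0$-probability at least $3/4$. This event is null under $f^{\theta(t_{\max})}$. By Lemma 6(1), $T_N=t_{\max}$ almost surely on it. Then (7) gives
$$N=\Omega(|\Gamma|/\bar p)=\Omega\big(\epsilon^{-\alpha}\lambda^{-\alpha D-d}\big).$$

For the reward statement, let $r=\mathbf 1^\top(x-o_{H-1})+n_xR$ on $S_{H-1}$ and $r=0$ on the other $S_h$, extended to a Lipschitz function. Under $f^0$, the value of $\pi_{\theta(t)}$ is $\xi_1(t)+n_xR$. For small $\epsilon$ we have $HL_r\epsilon<\Delta$, so (6) forces $\xi_1(t)$ to be within $\Delta$ of its maximum, and hence $t\ge t_{\max}/2$. Playing such a parameter within $N$ rounds requires $T_N\ge t_{\max}/2$, and (7) gives the same bound. ∎

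**Proof of part 2.** Take $Q=Q_0$ and $\Pi=\{\pi_\theta:\theta\in[-1,1]^d\}$. Let $\Gamma'$ consist of the $\theta$ with $c_{n_x}=0$ and all other coordinates in $2\lambda\mathbb Z\cap[\frac12,1]$, so that $|\Gamma'|=\Theta(\lambda^{-(d-1)})$. Let $\mathcal F_0=\{f^0\}\cup\{f^\theta:\theta\in\Gamma'\}$. The bumps have disjoint supports and the zero policy meets none of them. Under $f^0$, the connected $\epsilon$-safe set is again all of $\Pi$.

Since $\mathbf 1^\top Q_0=0$, for arbitrary inputs we have
$$\mathbf 1^\top x_{H-1}=\mathbf 1^\top o_{H-1}+D-\mathbf 1^\top\sigma.$$
The state coordinates of every bump centre sum to $\mathbf 1^\top o_{H-1}+D$. By (F2), only rare rounds refute a model, and each refutes at most one.

For $\theta\in\Gamma'$, let $E$ be the event that the learner stops within $N$ rounds, at a state in $S_0$, with $\pi_\theta\in\hat\Pi$. A learner that solves the instance has $\mathbb P_0(E)\ge3/4$ and, by (F1), $\mathbb P_{f^\theta}(E)\le1/4$. Lemma 6(2) gives $\mathbb P_0(f^\theta\notin\mathcal F_N)\ge1/2$. Summing over $\theta$ yields $N\bar p\ge|\Gamma'|/2$. Since $D+d=Hn_x+n_u$, this is the stated bound. ∎

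**Proof of part 3.** Let $\mathcal X=\mathcal B_{1+\epsilon}$ be the safe set, let $\mathcal U=\mathcal B_2$, and let $\Pi$ consist of the constant inputs $te_1$ with $t\in[0,1]$. Take $\mathcal F_0=\{f^0,f^1\}$ with
$$f^0=0,\qquad f^1(z)=a\epsilon\,(e_1^\top u)\,\mathsf k(z,0)\,e_1,\qquad a=2\big/\min_{x\in\mathcal B_2}\mathsf k((x,e_1),0).$$
The nonzero component of $f^1$ is a multiple of a derivative of the kernel, and has RKHS norm $O(\epsilon)$. The zero input is safe for both models. All of $\Pi$ is $\epsilon$-safe for $f^0$ from $\mathcal B_1$, while the input $e_1$ is unsafe for $f^1$.

As in parts 1 and 2, Lemma 6 shows that the learner must refute $f^1$ with $\mathbb P_0$-probability at least $1/2$. A step does so only if $|\eta_1(k)|>1-2a\epsilon$, which has probability $(2a\epsilon)^\alpha$. Hence $NH(2a\epsilon)^\alpha\ge1/2$. ∎

**Proof of part 4.** Use the sets $S_h$, $\mathcal X$ and $\mathcal U$ of part 1 and the constant inputs of part 3. Change $f^0$ to equal $o_{h+1}$ on $S_h\times\mathcal U$ for $h\le H-2$. Pick $\omega\in\mathcal W$ outside the support of the noise. Obtain $f^1$ by adding the same bump as before, centred at $(o_{H-1}+\omega,e_1)$, and let $\mathcal F_0=\{f^0,f^1\}$.

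The zero input is safe for both models. The input $e_1$ lies in the connected $\epsilon$-safe set for $f^0$ and is not $0$-safe for $f^1$. Once $\lambda$ is smaller than the distance from $\omega$ to the support, the bump is almost surely never visited. The two models then generate the same law of observations, so no output can be correct with probability $3/4$ under both. ∎
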